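# An Uncertainty Principle for the Energy-per-Bit of Asynchronous Unsourced Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much energy the lack of synchronization costs in Gaussian unsourced multiple access with blocklength $n$. Each active user has an arbitrary delay of at most $D\le n$ samples and an arbitrary frequency offset of at most $F$ cycles per sample. We let $n\to\infty$ with $K\sim\mu n/\log n$ users, $n^{\beta+o(1)}$ messages ($\beta>1$) and $1+DF=n^{\gamma+o(1)}$, and we require a vanishing per-user probability of error (PUPE). We construct a single code that works for all offsets and needs the energy of a synchronous system whose messages are $\log(1+DF)$ nats longer. We then prove a converse for arbitrary codes, which holds even if the receiver knows the offsets. The two bounds meet whenever $2\mu\gamma\le 1-e^{-\mu(\beta-1+\gamma)}$; outside this range a gap remains. At every load $\mu$, the synchronous energy-per-bit is attainable if and only if $\gamma=0$. In particular, unknown delays proportional to $n$ are asymptotically free when there are no frequency offsets, whereas i.i.d. Gaussian codebooks pay a positive price for them under every decoder.

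## I. Introduction

Machine-type networks must serve many inexpensive devices that send short packets without coordination. The *unsourced multiple-access channel* (UMAC) [1] models this situation: $K$ active users share one codebook of size $M$, and the receiver returns an unordered list of messages. Because the order is irrelevant, each user occupies only about $\log(M/K)$ nats of the sum capacity instead of $\log M$.

The synchronous Gaussian UMAC has been studied through random coding [1], T-fold ALOHA [2] and sparse regression codes [3]. The analysis in [3] keeps $\log M/\log K$ fixed, so that the saving of $\log K$ nats affects the limiting energy-per-bit. We use the same scaling.

Uncoordinated devices, however, share neither a clock nor an oscillator. Delays that are short relative to the blocklength do not reduce the capacity of a classical multiple-access channel [4]. Delays that are exponentially longer than a codeword act like additional payload [5], [6]. For massive access, there are schemes that tolerate delays [7]–[10] and schemes that also tolerate frequency offsets or Doppler shifts [11], [12].

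Closest to this work, Wu, Lin, Mross and Jorswieck [13], [14] studied the asynchronous UMAC (AUMAC) with delays of up to $\alpha n$ samples. In [14] they bound the PUPE of i.i.d. Gaussian codebooks under wrap-decoding, with and without delay information. Their curves show an energy penalty that grows with $\alpha$ and hardly depends on delay information. These are achievability bounds, so they cannot tell whether the penalty belongs to the channel or to the code. We know of no converse that separates the AUMAC from the synchronous UMAC when the delays are at most $n$.

We address this question for delays up to $D\le n$ and frequency offsets up to $F$. The setting is $K\sim\mu n/\log n$, $M=n^{\beta+o(1)}$ with $\beta>1$, $1+DF=n^{\gamma+o(1)}$, and vanishing PUPE. Costs are stated up to $o(\log n)$ nats per user.

1. Asynchrony costs at most $\log(1+DF)$ nats per user, with one deterministic code for all offsets (Theorem 1).
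2. If $2\mu\gamma\le1-e^{-\mu(\beta-1+\gamma)}$, every code pays this cost, even with perfect offset information. For all other parameters with $\gamma>0$, every code pays a positive part of it (Theorems 2 and 3).
3. On the channel of [14], the limiting energy-per-bit equals the synchronous one for every $\alpha$ and every load, with or without delay information. For $\alpha>0$, i.i.d. Gaussian codebooks cannot reach this limit with any decoder (Theorem 4).

The mechanism is a loss of anonymity. The saving of $\log K$ nats is available only to the extent that the receiver *cannot* tell who sent a decoded message. A narrowband burst hides its delay and a short burst hides its frequency offset, but no waveform hides both. The main difficulty is to prove that the offsets remain visible under the interference of an arbitrary codebook, which need not look Gaussian. We map the channel output to an exactly Gaussian vector by optimal transport. This map is a contraction, so one user can disturb only a few of the matched filters applied to its output.

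Several ingredients have precedents. Matching a pulse to the delay and Doppler spreads is classical [15], as is the harm that unknown delays do to wideband signals [16]. Our decoder is an unslotted relative of T-fold ALOHA [2], [7], and our derandomization is in the spirit of [17]. Talagrand's inequality was used for multiuser converses in [18].

*Notation:* Logarithms are natural unless a base is shown, $\mathrm j=\sqrt{-1}$, and $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. We write $H^*$ for the adjoint of $H$ and $\preceq$ for the positive semidefinite order. The variables $\varepsilon_i$ are independent uniform signs. Auxiliary symbols are local to each proof.

## II. System Model and Preliminaries

All $K$ users share the codewords $x_1,\dots,x_M$. These are complex sequences supported on $\{0,\dots,n-1\}$ with $\|x_m\|^2\le\mathsf E$. The messages $m_1,\dots,m_K$ are independent and uniform on $[M]$.

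**Definition 1.** Let $D\in\{0,\dots,n\}$ and $F\in[0,1]$. An *offset* is a triple $\theta=(d,\nu,\phi)$ in $\Theta=\{0,\dots,D\}\times[0,F]\times[0,2\pi)$, consisting of a delay, a frequency offset and a phase. It acts by
$$(U_\theta x)(t)=e^{\mathrm j(\phi+2\pi\nu t)}\,x(t-d).$$

The offsets $\theta_1,\dots,\theta_K$ are arbitrary but do not depend on the messages. The receiver observes
$$Y(t)=\sum_{i=1}^K(U_{\theta_i}x_{m_i})(t)+Z(t),\qquad 0\le t<n+D,\tag{1}$$
where the $Z(t)$ are i.i.d. $\mathcal{CN}(0,1)$. It returns a list $\widehat{\mathcal M}(Y)$ of at most $K$ messages. The PUPE is
$$\frac1K\sum_{i=1}^K\Pr\big(m_i\notin\widehat{\mathcal M}(Y)\ \text{ or }\ m_i=m_l\text{ for some }l\ne i\big).$$

**Definition 2** (without offset information). $\mathsf E_{\rm no}(n,\epsilon)$ is the infimum of the energies $\mathsf E$ for which one codebook and one decoder have PUPE at most $\epsilon$ for every offset vector in $\Theta^K$.

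**Definition 3** (with perfect offset information). $\mathsf E_{\rm info}(n,\epsilon)$ is the infimum of the energies $\mathsf E$ for which every offset vector in $\Theta^K$ admits a codebook and a decoder with PUPE at most $\epsilon$. Both may depend on the offset vector, but all users still share the codebook.

We let $n\to\infty$ with
$$\frac{K\log n}{n}\to\mu\in(0,\infty),\qquad\frac{\log M}{\log n}\to\beta\in(1,\infty),\qquad\frac{\log(1+DF)}{\log n}\to\gamma\in[0,1].\tag{2}$$
The energy-per-bit is $E_b/N_0=\mathsf E/\log_2M$. Its limits are
$$\mathcal E_{\rm no}=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\mathsf E_{\rm no}(n,\epsilon)}{\log_2M},\qquad\mathcal E_{\rm info}=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{\mathsf E_{\rm info}(n,\epsilon)}{\log_2M},$$
so that $\mathcal E_{\rm info}\le\mathcal E_{\rm no}$.

In the *real delay-only model*, the codewords are real, $\nu=\phi=0$, and $Z(t)\sim\mathcal N(0,\frac12)$. After rescaling, this is the channel of [14] with power constraint $\mathsf P'=2\mathsf E/n$. For this model we put $\gamma=0$ and $\mu=\lim 2K\log n/n$.

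We use four published results.

**(F1)** *Caffarelli's contraction theorem* [19], [20, Thm. 1]. Let $e^{-V}$ and $e^{-W}$ be smooth probability densities on $\mathbb R^k$ with finite second moments. Suppose $\nabla^2V\preceq cI\preceq\nabla^2W$ for some $c>0$. Then the Brenier map from the first density to the second is 1-Lipschitz. The Brenier map is the gradient of a convex function that pushes one law to the other, and it attains the quadratic Wasserstein distance $W_2$.

**(F2)** *Talagrand's inequality* [22]. For $\mathcal G=\mathcal N(0,\frac12I)$ and any law $P$, we have $W_2^2(P,\mathcal G)\le D_{\rm KL}(P\|\mathcal G)$.

**(F3)** *Aubrun's inequality* [23, Lemma 5]. There is an absolute constant $C_0$ such that, for all $K,\ell\ge2$ and all unitary matrices $U_1,\dots,U_K$ on $\mathbb C^\ell$,
$$\mathbb E\sup_{x,y}\Big|\sum_i\varepsilon_i|\langle U_ix,y\rangle|^2\Big|\le C_0(\log\ell)^{5/2}(\log K)^{1/2}\sup_{x,y}\Big(\sum_i|\langle U_ix,y\rangle|^2\Big)^{1/2},$$
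where $x,y$ range over unit vectors.

**(F4)** *Matrix Chernoff bound* [24]. Let $X_i$ be independent $k\times k$ matrices with $0\preceq X_i\preceq I$ and $\|\sum_i\mathbb EX_i\|\le\lambda$. Then $\Pr(\|\sum_iX_i\|>(1+t)\lambda)\le k\,e^{-t^2\lambda/3}$ for $0<t\le1$.

McDiarmid's inequality, symmetrization and the contraction principle are used in their standard forms [25].

## III. Main Results

Subsection III-A gives the achievability result, which needs no offset information. Subsection III-B gives the converse, which allows perfect offset information. Subsection III-C treats the real delay-only model. The bounds are expressed through
$$\Psi(c)=\frac{e^{\mu(\beta-1+c)}-1}{\mu\beta}\,\log2 .\tag{3}$$
This is the limiting energy-per-bit at which the sum capacity $n\log(1+K\mathsf E/n)$ equals $K\big(\log(M/K)+c\log n\big)$. Thus $\Psi(0)$ is the synchronous threshold, which also appears in [3]. At $\Psi(1)$ the saving of $\log K$ nats is lost completely.

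### A. Decoding Without Offset Information

**Theorem 1.** Under (2), $\ \mathcal E_{\rm no}\le\Psi(\gamma)$.

Appendix A contains the proof.

Part of the message selects a small time-frequency cell, in which the user sends a burst. An offset moves the burst to one of about $1+DF$ cells, up to logarithmic factors. The burst carries a stamp of about $\log(1+DF)$ nats, from which the receiver recovers the original cell. Since the cell is uniformly distributed, no choice of offsets can raise the expected load anywhere in the time-frequency plane.

### B. Decoding With Perfect Offset Information

We first give a non-asymptotic converse for any channel that acts differently on different users. Here $u_i(m)$ is the vector received when user $i$ sends message $m$.

**Theorem 2.** Let $2\ell$ be a positive integer, $\mathsf E\ge1$ and $B>0$. Suppose that the vectors $u_i(m)\in\mathbb R^{2\ell}$, $i\in[K]$, $m\in[M]$, satisfy $\|u_i(m)\|^2\le\mathsf E$ and
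$$\sum_{i=1}^K\langle u_i(m),y\rangle^2\le B\,\mathsf E\,\|y\|^2\qquad\text{for all }m\in[M],\ y\in\mathbb R^{2\ell}.\tag{4}$$
Let $Y=\sum_iu_i(m_i)+Z$, with independent uniform messages and independent noise $Z\sim\mathcal N(0,\frac12I)$. If some decoder has PUPE at most $\epsilon$, then
$$\begin{aligned}(1-\epsilon)\log M-\log K&+\min\Big\{\log\frac KB,\ \frac{\mathsf E}{2(1+K\mathsf E/\ell)}\Big\}\\&\le\frac\ell K\log\Big(1+\frac{K\mathsf E}\ell\Big)+28\,\mathsf E^{3/4}+\log(2+2\log K).\end{aligned}\tag{5}$$

Appendix B contains the proof.

The number $B$ measures how many users can produce similar versions of the same message. Condition (4) always holds with $B=K$. In that case (5) is the usual Fano bound for the UMAC, up to the remainder. The minimum in (5) is the additional cost of lost anonymity.

An uncertainty principle provides one offset vector that makes $B$ small for all codebooks at once. To state the consequence, let $\gamma^*$ be the unique positive solution of
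$$2\mu\gamma^*=1-e^{-\mu(\beta-1+\gamma^*)}.\tag{6}$$
It exists because $c\mapsto2\mu c-1+e^{-\mu(\beta-1+c)}$ is negative at $0$ and has derivative at least $\mu$ on $[1-\beta,\infty)$.

**Theorem 3.** Under (2), $\ \mathcal E_{\rm info}\ge\Psi(\min\{\gamma,\gamma^*\})$. This holds even if all phases are zero.

Appendix C contains the proof. Since $\Psi$ is strictly increasing and $\gamma^*>0$, Theorems 1 and 3 give the following.

**Corollary 1.** Assume (2).

(a) If $2\mu\gamma\le1-e^{-\mu(\beta-1+\gamma)}$, then
$$\mathcal E_{\rm no}=\mathcal E_{\rm info}=\frac{e^{\mu(\beta-1+\gamma)}-1}{\mu\beta}\,\log2 .$$

(b) For all $\mu$ and $\beta$, each of $\mathcal E_{\rm no}$ and $\mathcal E_{\rm info}$ equals the synchronous limit $\Psi(0)$ if and only if $\gamma=0$.

The condition in (a) holds for every $\gamma\in[0,1]$ as soon as $2\mu\le1-e^{-\mu\beta}$. This is the case, for example, when $\beta\ge4$ and $\mu\le0.39$. When $\gamma>\gamma^*$, our bounds do not meet.

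### C. Delays Without Frequency Offsets

**Theorem 4.** Consider the real delay-only model with $D=\lfloor\alpha n\rfloor$, $0\le\alpha\le1$. Assume $2K\log n/n\to\mu\in(0,\infty)$ and $\log M/\log n\to\beta\in(1,\infty)$.

(a) $\mathcal E_{\rm no}=\mathcal E_{\rm info}=\Psi(0)$.

(b) Let $\alpha>0$. Draw a codebook with i.i.d. centered Gaussian entries and mean codeword energy at most $\mathsf E$, and replace codewords of energy above $\mathsf E$ by zero. Suppose that $\limsup\mathsf E/\log_2M<\Psi(\min\{1,\gamma^*\})$. Then, for the delays $d_i=i-1$, the ensemble-average PUPE stays bounded away from zero under every decoder, including decoders that know the delays.

Appendix D contains the proof.

Part (a) shows that, in this scaling, the small value of delay information observed in [14] becomes exactly zero for optimal codes. It also shows that the channel itself imposes no penalty for $\alpha>0$. By part (b), replacing the wrap-decoder cannot remove the whole penalty: the codebook has to change.

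## IV. Numerical Results

Table I evaluates (3) for $\beta=7$. This value corresponds to 100-bit messages and $n=2\cdot10^4$ complex channel uses, for which $\mu=0.1$ corresponds to about 200 users. For $\beta=7$, Corollary 1(a) covers every $\gamma$ when $\mu\le0.48$, so all entries are exact limits. They are not finite-blocklength guarantees.

**Table I.** Limiting minimum $E_b/N_0$ in dB for $\beta=7$.

| $\mu$ | $\gamma=0$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|
| 0.1 | −0.89 | −0.43 | 0.02 |
| 0.2 | 0.60 | 1.21 | 1.80 |
| 0.3 | 2.22 | 2.99 | 3.74 |
| 0.4 | 3.95 | 4.89 | 5.82 |

The column $\gamma=0$ applies to synchronous access, to delays alone and to frequency offsets alone. The column $\gamma=1$ applies when $D/n$ and $F$ are both positive constants. By Theorem 4(b), it is also a lower bound for i.i.d. Gaussian codebooks under delays proportional to $n$. The difference between these two columns grows with the load.

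## V. Conclusions

With order $n/\log n$ users, polynomially many messages and vanishing PUPE, the price of asynchrony is governed by the product of the delay spread and the frequency spread. To first order it is at most $\log(1+DF)$ nats per user. It equals this value under the condition of Corollary 1(a), whether or not the offsets are known. At every load, either impairment alone is asymptotically free, while a polynomially large product is not. The exact limit for $\gamma>\gamma^*$ remains open. So does a version of Theorem 2 whose remainder is small at practical blocklengths.

## Appendix A: Proof of Theorem 1

Fix $\delta\in(0,1)$ and $\chi>0$ with
$$\log(1+\mu\chi)>\mu(\beta-1+\gamma),\tag{7}$$
and put $\mathsf E=\chi\log n$. We construct codes whose PUPE is at most $5\delta+o(1)$, uniformly in the offsets. This proves the theorem, because $\mathsf E/\log_2M\to\chi\log2/\beta$. Throughout, $n$ is large.

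*1) Cells and windows.* Put
$$g=\lceil\log n\rceil,\quad R=g^2,\quad a=g^3,\quad A=R^2a,\quad T=A\Big\lceil\frac{D+1}{R^2A}\Big\rceil .$$
Then
$$\frac{D+1}{R^2}\le T\le A+\frac{D+1}{R^2}\le\frac{2n}{R^2}.\tag{8}$$

A *cell* is a pair of integers $z=(\iota,\kappa)$ with $0\le\iota<\lfloor n/T\rfloor$ and $0\le\kappa<T/a$. It has the time interval $[\iota T,(\iota+1)T)$ and the band $[\kappa a/T,(\kappa+1)a/T)$. For $c\in\mathbb C^a$, let
$$(V_zc)(t)=T^{-1/2}\sum_{k=0}^{a-1}c(k)\,e^{\mathrm j2\pi(\kappa a+k)t/T}$$
on this time interval, and zero elsewhere. The maps $V_z$ are isometries with orthogonal ranges. The number of cells is $N\sim n/a$.

*Windows* $\omega$ and their isometries $W_\omega$ are defined in the same way, with $(n,T,a)$ replaced by $(n+D,RT,A)$. A window is $R$ cells long and $R$ cells wide. There are at most $2n/A$ windows.

An offset $\theta$ moves the time interval of a cell by $d$ and its band by $\nu$, modulo 1. We say that $z$ *lands in* $\omega$ under $\theta$ if two conditions hold. The moved time interval lies in that of $\omega$, and the moved band, enlarged by $ga/T$ on both sides, lies in that of $\omega$. Let $\mathcal H$ be the set of all matrices $W_\omega^*U_\theta V_z$ such that $z$ lands in $\omega$ under $\theta$.

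**Lemma 1.** (a) Uniformly in $\theta$, the fraction of cells that land in no window is $O(1/g)$.

(b) If $z$ lands in $\omega$ under $\theta$, then $\|(I-W_\omega W_\omega^*)U_\theta V_zc\|^2\le\|c\|^2/g$ for all $c$. Hence every $H\in\mathcal H$ satisfies $\|H\|\le1$ and $\operatorname{tr}HH^*\ge a(1-1/g)$.

(c) There is a set $\mathcal H_0\subseteq\mathcal H$ with $\log|\mathcal H_0|=O(\log\log n)$ such that every $H\in\mathcal H$ is within $A^{-2}$ of $\mathcal H_0$ in operator norm.

All lemmas are proved in Appendix E. We also put
$$\lambda=\frac KN\sim\frac{\mu a}{\log n},\qquad\rho=(1+g^{-1/4})\lambda,\qquad r_0=\lceil2\lambda R^2\rceil\sim\frac{2\mu A}{\log n}.$$

*2) Encoder.* Two distinct cells *conflict* if they can land in the same window, possibly under different offsets. Their time indices then differ by at most $R+D/T$, and their frequency indices differ cyclically by at most $R+FT/a$. By (8), each cell conflicts with fewer than $Q=\lceil9R^4(1+DF)\rceil$ others. Greedy coloring therefore gives *stamps* $s(z)\in\mathbb Z_Q$ that differ on conflicting cells.

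Let $L=\lfloor M/N\rfloor=n^{\beta-1+o(1)}$. Identify $NL$ of the messages with the pairs $(z,v)$, where $z$ is a cell and $v\in[L]$. The remaining messages form a vanishing fraction and are mapped to the zero codeword.

The set of *labels* is $\mathcal B=[L]\times\mathbb Z_Q$, so that
$$\log|\mathcal B|=(\beta-1+\gamma+o(1))\log n.\tag{9}$$
The code is specified by vectors $c_b\in\mathbb C^a$, $b\in\mathcal B$, and a function $h:[L]\to\mathbb Z_Q$. The message $(z,v)$ has the label $b=(v,s(z)+h(v))$ and the codeword $V_zc_b$. Given a window and a label, at most one message has that label and a cell that can land in that window.

*3) Decoder.* Let $\eta>0$ be the constant of Lemma 2 below. For each window, compute $y_\omega=W_\omega^*Y\in\mathbb C^A$. An *explanation* of $y_\omega$ consists of at most $r_0$ distinct labels $b'_k$ and matrices $H'_k\in\mathcal H_0$ with
$$\Big\|y_\omega-\sum_kH_k'c_{b_k'}\Big\|\le(1+2\eta)\sqrt A.$$
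If explanations exist, the decoder picks one with the fewest labels. It converts these labels into messages, dropping any label that matches no message. It then merges the lists of all windows and deletes arbitrary entries until at most $K$ remain.

*4) Choice of $(c_b)$ and $h$.* Let $\mathbf b=(b_1,\dots,b_r)$ be distinct labels with $0\le r\le r_0$, and let $\zeta\in\mathbb C^A$. Call $(\mathbf b,\zeta)$ *bad* if $\|\zeta\|>(1+\eta)\sqrt A$, or if there exist

- matrices $H_1,\dots,H_r\in\mathcal H_0$ with $\|\sum_iH_iH_i^*\|\le\rho+1$,
- a set $S\subseteq[r]$ with $|S|\ge\delta r_0$, and matrices $H_i'\in\mathcal H_0$ for $i\in[r]\setminus S$,
- at most $|S|$ distinct labels $b''_k$ outside $\mathbf b$, with matrices $H_k''\in\mathcal H_0$,

such that
$$\Big\|\,\zeta+\sum_{i\in S}H_ic_{b_i}+\sum_{i\in[r]\setminus S}(H_i-H_i')c_{b_i}-\sum_kH_k''c_{b_k''}\Big\|\le(1+3\eta)\sqrt A.\tag{10}$$

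**Lemma 2.** Let the $c_b$ be i.i.d. $\mathcal{CN}(0,pI)$ with $p=(1-g^{-1/2})\mathsf E/a$, and let $\zeta\sim\mathcal{CN}(0,I)$ be independent of them. Under (7), there are constants $\eta,c_1>0$ such that $(\mathbf b,\zeta)$ is bad with probability at most $e^{-c_1A}$, for every $\mathbf b$ and all large $n$.

Draw $(c_b)$ as in Lemma 2. Independently, draw the values of $h$ i.i.d. uniformly from $\mathbb Z_Q$.

For a fixed family $(c_b)$, let $q(\mathbf b)$ be the probability over $\zeta$ that $(\mathbf b,\zeta)$ is bad. Put $q(\mathbf b)=1$ instead if two labels in $\mathbf b$ have the same first coordinate. For $\mathbf s\in\mathbb Z_Q^r$ with $r\le r_0$, and for $s\in\mathbb Z_Q$, define
$$\Phi(\mathbf s)=L^{-r}\sum_{\mathbf v\in[L]^r}q\big((v_i,s_i+h(v_i))_{i\in[r]}\big),\qquad\bar c_s=\frac1L\sum_{v\in[L]}c_{(v,s+h(v))}.$$
We claim that, with probability tending to one,
$$\|c_b\|^2\le\mathsf E,\qquad\|\bar c_s\|^2\le\mathsf E/L,\qquad\Phi(\mathbf s)\le2/g\qquad\text{for all }b,\ s,\ \mathbf s.\tag{11}$$

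Both $c_b$ and $\sqrt L\,\bar c_s$ have the law $\mathcal{CN}(0,pI)$. Each of the first two conditions thus fails with probability $e^{-\Omega(a/g)}=e^{-\Omega(g^2)}$, and there are only polynomially many of them.

For the third condition, let $\bar q_r$ be the mean of $\Phi(\mathbf s)$ over $h$. It does not depend on $\mathbf s$, because $h$ takes independent uniform values at distinct points. By Lemma 2, $\mathbb E\bar q_r\le e^{-c_1A}+r_0^2/L$. Markov's inequality gives $\sum_{r\le r_0}\bar q_r\le1/g$ with probability tending to one.

Changing one value of $h$ changes $\Phi(\mathbf s)$ by at most $r_0/L$. By McDiarmid's inequality, $\Phi(\mathbf s)>\bar q_r+1/g$ has probability at most $\exp(-2L/(gr_0)^2)$. There are $\exp((\log n)^{O(1)})$ tuples $\mathbf s$, while $L$ grows polynomially. A union bound proves the claim.

Fix $(c_b)$ and $h$ satisfying (11). This choice does not depend on the offsets.

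*5) Error analysis.* Fix any offsets. Count as errors the users whose messages are not of the form $(z,v)$; their expected number is $o(K)$. Condition on the set of remaining users. Their cells $z_i$ and indices $v_i$ are independent and uniform. Let $b_i$ be their labels and $u_i=U_{\theta_i}V_{z_i}c_{b_i}$ their received signals.

We first bound the interference between windows. Put $P_{i,z}=W_\omega W_\omega^*$ if $z$ lands in $\omega$ under $\theta_i$, and $P_{i,z}=0$ if it lands in no window. Let $\Xi_i=(I-P_{i,z_i})u_i$ and $\Xi=\sum_i\Xi_i$. Since the windows are orthogonal,
$$y_\omega=\sum_{i:\ z_i\text{ lands in }\omega}H_ic_{b_i}+W_\omega^*\Xi+W_\omega^*Z,\qquad H_i=W_\omega^*U_{\theta_i}V_{z_i}.\tag{12}$$

Lemma 1(a) and (b) give $\mathbb E\|\Xi_i\|^2=O(\mathsf E/g)$. Moreover,
$$\mathbb E\Xi_i=\frac1N\sum_z(I-P_{i,z})f_z,\qquad f_z=U_{\theta_i}V_z\bar c_{s(z)}.$$
The $f_z$ are orthogonal, so $\|\sum_zf_z\|^2\le N\mathsf E/L$. Grouping the cells by window gives the same bound for $\|\sum_zP_{i,z}f_z\|^2$. Thus $\|\mathbb E\Xi_i\|^2\le4\mathsf E/(NL)$, and independence yields
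$$\mathbb E\|\Xi\|^2\le O(K\mathsf E/g)+4K\mathsf E\lambda/L=o(n).\tag{13}$$

Next we bound the load. The projections $U_{\theta_i}V_{z_i}V_{z_i}^*U_{\theta_i}^*$ are independent and act in dimension at most $2n$. Each has mean $\preceq I/N$. By (F4), their sum has norm at most $\rho$, except with probability $2n\exp(-\lambda/(3\sqrt g))=o(1)$. We work on this event, which depends only on the cells.

In every window we then have $\|\sum_iH_iH_i^*\|\le\rho$. Taking traces shows that at most $\rho R^2/(1-1/g)\le r_0$ users land there. Replace each $H_i$ by a nearest element of $\mathcal H_0$. The norm bound becomes at most $\rho+1$, and the sum in (12) changes by at most $r_0\sqrt{\mathsf E}/A^2\le\eta\sqrt A/2$.

Call a window *spoiled* if one of the following holds:

- $\|W_\omega^*\Xi\|>\eta\sqrt A/2$;
- two of its users have the same index $v_i$;
- the labels of its users, together with $W_\omega^*Z$, are bad.

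By (13), the first condition holds in $o(n/A)$ windows on average. Given the cells, the union of the other two has probability $\Phi(\mathbf s)\le2/g$, where $\mathbf s$ lists the stamps of the users in the window. The expected number of spoiled windows is therefore $o(n/A)$.

In an unspoiled window, the true labels form an explanation. The chosen explanation is no longer than the true one, so it has at most as many false labels as missed labels. If it missed at least $\delta r_0$ labels, then (10) would hold with $S$ the set of missed labels. Hence it misses fewer than $\delta r_0$.

Before the final deletion, the expected number of missed users is at most
$$o(K)+\delta r_0\cdot\frac{2n}A+r_0\cdot o(n/A)\le5\delta K+o(K).$$
Here the first term includes the users that land in no window. The merged list exceeds $K$ entries by at most $r_0$ per spoiled window, so $o(K)$ entries are deleted on average. Each deletion harms at most one user whose message is not repeated. Repeated messages add at most $K/M=o(1)$ to the PUPE. All estimates are uniform in the offsets. ∎

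## Appendix B: Proof of Theorem 2

We bound $\mathcal I=I(m_1,\dots,m_K;Y)$ from above and from below in terms of the same matched-filter scores. Put
$$\sigma^2=1+K\mathsf E/\ell,\qquad\xi=\sqrt{\mathsf E}/\sigma,\qquad X=\sum_iu_i(m_i),\qquad\mathcal G=\mathcal N(0,\tfrac12I).$$

*1) A contraction that makes the output Gaussian.* The density of $Y$ is
$$\pi^{-\ell}e^{-\|y\|^2}\,\mathbb E\,e^{2\langle y,X\rangle-\|X\|^2}.$$
The last factor is log-convex, so the Hessian of the negative log-density is $\preceq2I$. (This property of Gaussian convolutions is also used in [20], [21].) For $\mathcal G$ this Hessian equals $2I$. By (F1), the Brenier map $\mathsf T$ from the law of $Y$ to $\mathcal G$ is 1-Lipschitz. Let $G=\mathsf T(Y)$, so that $G\sim\mathcal G$.

The map $y\mapsto\mathsf T(\sigma y)$ is also the gradient of a convex function. It is therefore the optimal map from the law of $Y/\sigma$ to $\mathcal G$. Writing $h$ for differential entropy, (F2) gives
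$$\mathbb E\|Y/\sigma-G\|^2\le-h(Y)+\ell\log(\pi\sigma^2)+\mathbb E\|Y\|^2/\sigma^2.$$
Since $\mathbb E\|G\|^2=\ell$ and $\mathcal I=h(Y)-\ell\log(\pi e)$, we obtain
$$\mathcal I\le\ell\log\sigma^2-2\ell+\frac2\sigma\,\mathbb E\langle Y,G\rangle.\tag{14}$$

*2) Small scores reduce the sum information.* The matrix $\sum_i\mathbb E[u_i(m_i)u_i(m_i)^\top]$ has trace at most $K\mathsf E$. Let $\Pi$ project onto the span of its eigenvectors with eigenvalues at most $\sqrt{\mathsf E}$. Then $I-\Pi$ has rank at most $K\sqrt{\mathsf E}$. Using $\mathbb EG=0$ and the Cauchy–Schwarz inequality,
$$\mathbb E\langle(I-\Pi)X,G\rangle=\mathbb E\langle X-\mathbb EX,(I-\Pi)G\rangle\le K\mathsf E^{3/4}.\tag{15}$$

Let $\operatorname{clip}(t)=\min\{\max\{t,0\},\xi\}$, and define
$$w_i(m)=\Pi u_i(m)/\sqrt{\mathsf E},\qquad w_i=w_i(m_i),\qquad s_i=\langle w_i,G\rangle,\qquad a_i=\operatorname{clip}(s_i).$$
The vectors $w_i$ satisfy the hypotheses of the next lemma with $\kappa=\mathsf E^{-1/2}$.

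**Lemma 3.** Let $w_1,\dots,w_K$ be independent random vectors in a real Euclidean space with $\|w_i\|\le1$. Suppose that $\sum_i\mathbb E\langle w_i,y\rangle^2\le\kappa\|y\|^2$ for all $y$, where $\kappa\le1$. Then
$$\mathbb E\sup_{t\in[0,1]^K}\sum_{i\ne l}t_it_l\langle w_i,w_l\rangle\le20K\sqrt\kappa.$$

Apply $2\langle v,G\rangle\le\|v\|^2+\|G\|^2$ with $v=\sum_ia_iw_i+Z/\sigma$, and expand $\|v\|^2$. By Lemma 3, the terms $a_ia_l\langle w_i,w_l\rangle$ with $i\ne l$ have total mean at most $20\xi^2K\mathsf E^{-1/4}$. The cross terms with $Z$ have total mean at most $2\xi\sum_i\mathbb E|\langle w_i,Z\rangle|\le2\xi K$. Since $\xi^2\le\mathsf E$ and $\mathsf E\ge1$,
$$\frac2\sigma\mathbb E\langle Z,G\rangle\le\ell+\frac\ell{\sigma^2}+\sum_i\mathbb E[a_i^2-2a_is_i]+22K\mathsf E^{3/4}.\tag{16}$$

We have $Y=(I-\Pi)X+\sqrt{\mathsf E}\sum_iw_i+Z$ and $\ell-\ell/\sigma^2=K\xi^2$. Substituting (15) and (16) into (14) gives
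$$\mathcal I\le\ell\log\sigma^2-\sum_i\mathbb E\big[\xi^2-2\xi s_i+2a_is_i-a_i^2\big]+24K\mathsf E^{3/4}.$$
The bracket equals $(\xi-a_i)^2+2(\xi-a_i)(a_i-s_i)$. The second term is nonnegative by the definition of $a_i$. Hence
$$\mathcal I\le\ell\log\sigma^2-\sum_i\mathbb E(\xi-a_i)^2+24K\mathsf E^{3/4}.\tag{17}$$

*3) The unsourced saving is limited by anonymity.* Let $J$ be uniform on $[K]$ and independent of everything else. Independence of the messages gives
$$\frac{\mathcal I}K\ge\frac1K\sum_iI(m_i;Y)=\log M-H(m_J\mid J,Y).$$
By the chain rule,
$$H(m_J\mid J,Y)=H(m_J\mid Y)+H(J\mid m_J,Y)-\log K.$$
Fano's inequality for lists gives $H(m_J\mid Y)\le\log2+\log K+\epsilon\log M$. Therefore
$$\frac{\mathcal I}K\ge(1-\epsilon)\log M-\log2-H(J\mid m_J,Y).\tag{18}$$

*4) Large scores reveal the sender.* Given $(m,y)$, define the rank of user $i$ as the number of $l\in[K]$ with
$$\langle w_l(m),\mathsf T(y)\rangle\ge\langle w_i(m),\mathsf T(y)\rangle.$$
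The reciprocals of the $K$ ranks sum to at most $1+\log K$. Let $R_i$ be the rank of user $i$ given $(m_i,Y)$. As in bounds on guessing [26], Gibbs' inequality gives
$$H(J\mid m_J,Y)\le\frac1K\sum_i\mathbb E\log R_i+\log(1+\log K).\tag{19}$$

Fix $i$. Form $Y'$ from $Y$ by replacing $m_i$ with an independent copy, and put $G'=\mathsf T(Y')$. Then $G'\sim\mathcal G$ is independent of $m_i$. Since $\mathsf T$ is a contraction, $\|G-G'\|^2\le4\mathsf E$.

Condition (4) implies $\sum_l\langle w_l(m),y\rangle^2\le B\|y\|^2$ for all $m$ and $y$. Hence at most $4\mathsf EB$ indices $l$ satisfy $\langle w_l(m_i),G-G'\rangle>1$.

Every other index counted by $R_i$ satisfies $g_l:=\langle w_l(m_i),G'\rangle\ge s_i-1$. For such an index $\operatorname{clip}(g_l)\ge\max\{a_i-1,0\}$, and so $\operatorname{clip}(g_l)^2\ge a_i^2-2\xi$. With $\Lambda=K^{-1}\sum_l\exp(\operatorname{clip}(g_l)^2)$, it follows that
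$$R_i\le4\mathsf EB+K\Lambda e^{2\xi-a_i^2}\le K\,e^{2\xi}(4\mathsf E+\Lambda)\exp\big(-\min\{\log(K/B),a_i^2\}\big).$$

Given $m_i$, each $g_l$ is a centered Gaussian of variance at most $\frac12$. Thus $\Pr(g_l\ge t)\le e^{-t^2}$ for $t>0$, and
$$\mathbb E\Lambda\le1+\int_0^\xi2t\,e^{t^2}e^{-t^2}\,dt=1+\xi^2\le1+\mathsf E.$$
Jensen's inequality and the bound $2\sqrt{\mathsf E}+\log(1+5\mathsf E)\le4\mathsf E^{3/4}$ now give
$$\mathbb E\log R_i\le\log K-\mathbb E\min\{\log(K/B),a_i^2\}+4\mathsf E^{3/4}.\tag{20}$$

*5) Conclusion.* For every real $a$,
$$(\xi-a)^2+\min\{\log(K/B),a^2\}\ge\min\{\log(K/B),\xi^2/2\}.$$
Combining this with (17)–(20) proves (5). ∎

## Appendix C: Proof of Theorem 3

The following lemma is the uncertainty principle that we need.

**Lemma 4.** There is an absolute constant $C_1$ with the following property. Let $2\le K\le n$, let $0\le D'\le n$ be an integer, and let $0<F\le1$. Then there are offsets $\theta_1,\dots,\theta_K$ with $d_i\le D'$, $\nu_i\le F$ and $\phi_i=0$ such that
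$$\sum_i|\langle U_{\theta_i}x,y\rangle|^2\le\Big(\frac{2K}{(D'+1)F}+C_1\log^6n\Big)\|x\|^2\|y\|^2$$
for all $x\in\mathbb C^n$ and $y\in\mathbb C^{n+D'}$.

If $\gamma=0$, take all offsets equal to zero, $\ell=n$ and $B=K$.

If $\gamma>0$, take the offsets of Lemma 4 with $D'=\min\{D,\lfloor n/\log n\rfloor\}$. Put $\ell=n+D'$, and let $B$ be the factor in parentheses. Note that $D'+1\ge D/\log n$.

In both cases, identify $\mathbb C^\ell$ with $\mathbb R^{2\ell}$. The vectors $u_i(m)=U_{\theta_i}x_m$ satisfy (4) for *every* codebook, and
$$\ell\sim n,\qquad\log(K/B)\ge(\gamma-o(1))\log n.$$
The samples with $t\ge\ell$ are independent noise. We may fix them at a value that does not increase the PUPE, so Theorem 2 applies.

Let $\chi$ satisfy $\chi\log2/\beta>\mathcal E_{\rm info}$. For every $\epsilon>0$ and infinitely many $n$, these offsets admit a code with energy $\mathsf E=\chi\log n$ and PUPE at most $\epsilon$. Divide (5) by $\log n$, let $n\to\infty$ along these values, and then let $\epsilon\to0$. We obtain
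$$\beta-1+\min\Big\{\gamma,\ \frac\chi{2(1+\mu\chi)}\Big\}\le\frac1\mu\log(1+\mu\chi).\tag{21}$$

Define $c>1-\beta$ by $\log(1+\mu\chi)=\mu(\beta-1+c)$, so that $\chi\log2/\beta=\Psi(c)$. Then (21) says that $c\ge\gamma$ or $2\mu c\ge1-e^{-\mu(\beta-1+c)}$. By the monotonicity noted after (6), the second alternative means $c\ge\gamma^*$. Thus $\chi\log2/\beta\ge\Psi(\min\{\gamma,\gamma^*\})$. Taking the infimum over $\chi$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Converse for (a).* Apply Theorem 2 with zero delays, $\ell=n/2$ and $B=K$. Since $K\log n/\ell\to\mu$, the argument of Appendix C gives (21) with $\gamma=0$.

*Achievability for (a).* We adapt Appendix A with $F=0$. Keep only the windows whose frequency index lies between $1$ and $\lfloor T/(2Ra)\rfloor-1$, and only the cells whose bands lie in the bands of these windows. All retained frequencies are strictly between $0$ and $\frac12$.

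Since $T/(Ra)\ge R\to\infty$, there are $N\sim n/(2a)$ cells and at most $n/A$ windows. With the present definition of $\mu$, we again have $\lambda\sim\mu a/\log n$. The number of windows times $r_0$ is again at most $5K$.

The user sends the real codeword $(V_zc_b+\overline{V_zc_b})/\sqrt2$. Its two terms are orthogonal, so its energy is $\|c_b\|^2$. The decoder uses $y_\omega=\sqrt2\,W_\omega^*Y$, whose noise component is $\mathcal{CN}(0,I)$.

The signal part of $\sqrt2\,Y$ is $\sum_iu_i+\overline{\sum_iu_i}$. The vector $\sum_iu_i-\Xi$ lies in the span of the retained windows, so its conjugate is orthogonal to that span. Hence (12) holds with $\Xi$ replaced by $\Xi+\overline\Xi$. This multiplies the bound (13) by at most four, and the rest of Appendix A is unchanged.

*Proof of (b).* For large $n$ we have $K\le D$, so the delays $d_i=i-1$ are admissible. Put $2\ell=n+K$. On $\mathbb R^{2\ell}$, these delays act on the codewords as cyclic shifts. Let $\hat x_m(k)$ be the unnormalized discrete Fourier transform of $x_m$ of length $2\ell$. By Parseval's identity,
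$$\sum_i\langle u_i(m),y\rangle^2\le\max_k|\hat x_m(k)|^2\,\|y\|^2.$$

Before the replacement by zero, the real and imaginary parts of $\hat x_m(k)$ are centered Gaussians of variance at most $\mathsf E$. Thus $\Pr(|\hat x_m(k)|^2>B\mathsf E)\le4e^{-B/4}$. A union bound over $m$ and $k$ shows that (4) holds with $B=\log^2n$, with probability tending to one. Replacing codewords by zero preserves (4).

Suppose that the ensemble-average PUPE tends to zero along a subsequence. Then there are codebooks along it that satisfy (4) and have vanishing PUPE. Choose $\chi$ with
$$\limsup\mathsf E/\log_2M<\chi\log2/\beta<\Psi(\min\{1,\gamma^*\}),$$
and apply Theorem 2 with the energy $\chi\log n$. Since $\log(K/B)\sim\log n$, we obtain (21) with $\gamma=1$. As in Appendix C, this gives $\chi\log2/\beta\ge\Psi(\min\{1,\gamma^*\})$, a contradiction. ∎

## Appendix E: Proofs of the Lemmas

*Proof of Lemma 1.* (a) The moved time intervals for different $\iota$ are disjoint. At most $n/(RT)+1$ of them straddle a window boundary, and at most $R+1$ extend beyond the last window. By (8), these form a fraction $O(1/R)$ of the values of $\iota$. In frequency, each window edge meets at most $2g+2$ enlarged bands. This excludes a fraction at most $(2g+2)/R=O(1/g)$ of the values of $\kappa$.

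(b) The sequence $U_\theta V_zc$ is supported in the time interval of $\omega$. Expand it in the orthonormal Fourier basis of length $RT$ on that interval. Consider a basis frequency at circular distance $\Delta$ from the moved band. Each of the $a$ tones contributes a geometric sum of modulus at most $1/(2\Delta)$. By Cauchy–Schwarz, the squared modulus of the coefficient is at most $a\|c\|^2/(4RT^2\Delta^2)$.

On each side of the moved band, the successive basis frequencies outside $\omega$ are at distances at least $k/(RT)$, for $k=gaR,\ gaR+1,\dots$. The energy outside $\omega$ is therefore at most
$$2\sum_{k\ge gaR}\frac{aR\,\|c\|^2}{4k^2}\le\frac{\|c\|^2}g.$$
Each $H\in\mathcal H$ is a product of contractions, and the trace bound follows by taking for $c$ the standard basis vectors.

(c) Shift the summation index to the start of the moved time interval. The entries of any $H\in\mathcal H$ then take the form
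$$H_{lk}=\frac{e^{\mathrm j(\phi'-2\pi l\tau)}}{T\sqrt R}\sum_{t=0}^{T-1}e^{\mathrm j2\pi(f+k-l/R)t/T},\qquad0\le l<A,\quad0\le k<a.$$
Here $\phi'\in[0,2\pi]$ is a phase. The numbers $\tau\in[0,1]$ and $f\in[0,Ra]$ give the position of the moved cell inside the window.

The partial derivatives of each entry with respect to $\phi'$, $\tau$ and $f$ have modulus at most $2\pi A$. Cover the parameter box by $O(A^{16})$ cubes of side $A^{-5}$. From each cube that contains the parameters of an element of $\mathcal H$, select one such element. Two matrices from the same cube differ by at most $6\pi A^{-4}\sqrt{Aa}\le A^{-2}$ in Frobenius norm. ∎

*Proof of Lemma 2.* Fix the set $S$, the number of labels $b_k''$, and all the matrices. By Lemma 1(c), there are $\exp(O(r_0\log\log n))=e^{o(A)}$ such choices.

Write the vector in (10) as $\mathsf v-\mathsf x$, where $\mathsf x=\sum_kH_k''c_{b_k''}$. Then $\mathsf v$ is independent of $\mathsf x$. Its law is $\mathcal{CN}(0,\Gamma)$ with $\Gamma\succeq I+p\sum_{i\in S}H_iH_i^*$.

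The eigenvalues of $\sum_{i\in S}H_iH_i^*$ lie in $[0,\rho+1]$ and sum to at least $|S|a(1-1/g)$. By concavity of the logarithm,
$$\log\det\Gamma\ge\frac{\log(1+p(\rho+1))}{\rho+1}\,|S|\,a\Big(1-\frac1g\Big)=|S|\Big(\frac{\log(1+\mu\chi)}\mu+o(1)\Big)\log n.$$
By (7) and (9), there is a constant $c_2>0$, independent of $\eta$, such that for large $n$
$$\log\det\Gamma\ge|S|\big(\log|\mathcal B|+c_2\log n\big).$$
Put $\eta=\min\{\frac12,\ c_2\delta\mu/7\}$.

Both $\|\zeta\|^2$ and $\mathsf v^*\Gamma^{-1}\mathsf v$ are sums of $A$ independent standard exponential variables. Hence the events $\|\zeta\|>(1+\eta)\sqrt A$ and $\mathsf v^*\Gamma^{-1}\mathsf v<(1-\eta)A$ have probability $e^{-\Omega(A)}$. Neither event depends on the labels $b''_k$.

Outside the second event, the density of $\mathsf v$ is at most $\pi^{-A}e^{-(1-\eta)A}/\det\Gamma$. A ball of radius $(1+3\eta)\sqrt A$ in $\mathbb C^A$ has volume at most $(\pi e)^Ae^{6\eta A}$. For fixed labels $b_k''$, conditioning on $\mathsf x$ therefore gives
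$$\Pr\big(\text{(10) holds and }\mathsf v^*\Gamma^{-1}\mathsf v\ge(1-\eta)A\big)\le\frac{e^{7\eta A}}{\det\Gamma}.$$
There are at most $|\mathcal B|^{|S|}$ choices of these labels. The sum over them is at most
$$\exp(7\eta A-c_2\delta r_0\log n)\le\exp\big(-(c_2\delta\mu-o(1))A\big).$$
A union bound over the $e^{o(A)}$ initial choices proves the lemma. ∎

*Proof of Lemma 3.* Let $\mathcal Z$ be a fixed compact set and $S\subseteq[K]$. By Cauchy–Schwarz, $\sum_i\mathbb E|\langle w_i,y\rangle|\le\sqrt{K\kappa}\,\|y\|$. Symmetrization and the contraction principle then give
$$\mathbb E\sup_{y\in\mathcal Z}\sum_{i\in S}|\langle w_i,y\rangle|\le\sqrt{K\kappa}\,\sup_{y\in\mathcal Z}\|y\|+2\,\mathbb E\sup_{y\in\mathcal Z}\langle v_S,y\rangle,\tag{22}$$
where $v_S=\sum_{i\in S}\varepsilon_iw_i$ satisfies $\mathbb E\|v_S\|\le\sqrt K$.

Let $\mathcal Z_S=\{\sum_{l\notin S}t_lw_l:|t_l|\le1\}$. Applying (22) to the complement of $S$ and the unit ball gives
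$$\mathbb E\sup_{y\in\mathcal Z_S}\|y\|\le\sqrt{K\kappa}+2\sqrt K\le3\sqrt K.$$
Now condition on $(w_l)_{l\notin S}$ and apply (22) with $\mathcal Z=\mathcal Z_S$. Since $v_S$ is independent of these vectors,
$$\mathbb E\sup_{t\in[0,1]^K}\sum_{i\in S,\ l\notin S}t_it_l\langle w_i,w_l\rangle\le3K\sqrt\kappa+2\,\mathbb E\sum_{l\notin S}|\langle v_S,w_l\rangle|\le5K\sqrt\kappa.$$
Finally, the sum over all $i\ne l$ equals four times the average, over a uniformly random $S$, of the sum over $i\in S$ and $l\notin S$. ∎

*Proof of Lemma 4.* Put $\ell=n+D'$. Draw $d_i$ uniformly from $\{0,\dots,D'\}$ and $\nu_i$ uniformly from $[0,F]$, all independently. Let $U_i$ be the unitary matrix on $\mathbb C^\ell$ that shifts cyclically by $d_i$ and then multiplies sample $t$ by $e^{\mathrm j2\pi\nu_it}$. On sequences supported in $\{0,\dots,n-1\}$, it agrees with $U_{\theta_i}$.

For unit vectors $x,y\in\mathbb C^\ell$, with indices taken modulo $\ell$, Parseval's identity gives
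$$\mathbb E|\langle U_ix,y\rangle|^2\le\frac1{(D'+1)F}\sum_{d=0}^{\ell-1}\int_0^1\Big|\sum_{t=0}^{\ell-1}x(t-d)\overline{y(t)}\,e^{\mathrm j2\pi\nu t}\Big|^2d\nu=\frac1{(D'+1)F}.$$
The equality is the classical volume identity for the ambiguity function.

Let $\bar B=\mathbb E\sup_{x,y}\sum_i|\langle U_ix,y\rangle|^2$, with the supremum over unit vectors. Symmetrization, (F3) and Jensen's inequality give, for an absolute constant $C_1$,
$$\bar B\le\frac K{(D'+1)F}+\sqrt{C_1\bar B\log^6n}\le\frac K{(D'+1)F}+\frac{C_1\log^6n}2+\frac{\bar B}2.$$
Solving for $\bar B$ gives the stated bound in expectation. Hence some realization of the offsets satisfies it. ∎
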